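\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Dequantizing the Quantum OR Lemma Requires Memory:\\
A Nearly Quartic Speedup for Semidefinite Feasibility in Small Space}
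\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum algorithms solve sparse semidefinite programs of dimension $n$ with $m$ constraints, at constant accuracy, in time $\Ot(\sqrt n+\sqrt m)$. Brand\~ao, Dalzell, Gily\'en and Vasconcelos recently dequantized the sample reuse behind this bound, the Quantum OR lemma, and obtained classical time $\Ot(n+m)$. This reduced an apparent quartic speedup to a quadratic one. However, their algorithm stores vectors of length $n$, while the quantum algorithms need only polylogarithmically many qubits. We prove that sample reuse cannot be dequantized without a large cost in memory.

We study semidefinite feasibility in which each constraint is a convex condition on $O(\log(mn))$ sparse observables, given by a first-order oracle. Both running times above extend to this problem. At constant accuracy and $m=n$, every randomized algorithm with $n^{o(1)}$ bits of memory needs $n^{2-o(1)}$ queries on instances that a quantum computer solves in time $n^{1/2+o(1)}$ with polylogarithmic memory. With $S$ bits of memory, $\Omega(m\sqrt{n/S})$ queries are needed even when the observables have one nonzero entry per row. Thus the speedup is super-quadratic until the classical memory is nearly linear. For linear observables in the standard sparse model, we also prove a nearly cubic small-space separation for the gapped version of simultaneous Gibbs expectation estimation. The lower bounds are unconditional and allow unrestricted random access to the input. Their main ingredient is an $n^{1-o(1)}$ query lower bound, with exponentially small error, for extracting information from a planted eigenvector of a sparse matrix.
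\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}\label{sec:intro}

Semidefinite programs (SDPs) have been among the main candidates for a super-quadratic quantum speedup in optimization. Let $\cS_n$ be the set of $n\times n$ density matrices. We consider problems of the form
\begin{equation}\label{eq:problem}
\val=\min_{X\in\cS_n}\ \max_{0\le j\le m}\ g_j\bigl(\cA_j(X)\bigr),
\qquad
\cA_j(X):=\bigl(\Tr(A_{j,1}X),\ldots,\Tr(A_{j,k}X)\bigr).
\end{equation}
The observables $A_{j,i}$ are Hermitian and $s$-row-sparse, with operator norm at most one. The functions $g_j$ are convex and $1$-Lipschitz in the $\ell_\infty$ norm, and an oracle supplies their values and subgradients. We call $k$ the \emph{arity}. The task of \emph{$\eps$-feasibility} is to distinguish $\val\le0$ from $\val>\eps$.

For $k=1$ and $g_j(v)=v-b_j$, this is the normalized feasibility problem to which bounded-radius SDPs reduce~\cite{AG19,BDGV26}. Larger arity covers robust linear constraints with a $k$-dimensional uncertainty set~\cite{MB09}. It also covers linear constraints given by separation oracles, and our hard instances are of this kind. Each is an ordinary SDP with $m+1$ linear inequalities, where the $k$ coefficients of an inequality are disclosed when the solver proposes values that violate it. We always have $k=O(\log(mn))$ in our lower bounds.

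For constant $s$ and $\eps$, the first quantum SDP solver ran in time $\Ot(\sqrt{mn})$~\cite{BS17}. The Quantum OR lemma~\cite{HLM17} allows a few copies of a Gibbs state to be reused for all constraints, which improved the time to $\Ot(\sqrt n+\sqrt m)$~\cite{BKL19,AG19}. Classical solvers took time $\Ot(mn)$ until Brand\~ao, Dalzell, Gily\'en and Vasconcelos~\cite{BDGV26} found a classical form of the same reuse and reached $\Ot(n+m)$. They concluded that, for sparse Hamiltonians and sparse observables, the Quantum OR lemma gives no advantage beyond Grover search.

The objects reused by the two algorithms have very different sizes. A quantum sample occupies $\log n$ qubits. Its classical replacement is an explicit vector of length $n$, which must remain available while the constraints are examined. When $n$ is the dimension of a many-body system, that memory may be harder to supply than the running time. We therefore ask:
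\begin{quote}
\emph{Can sample reuse be dequantized without writing the state down?}
\end{quote}
We show that it cannot. For a classical algorithm with little memory, the costs in $n$ and $m$ multiply again, and the quartic gap for~\eqref{eq:problem} returns.

\subsection{Comparison with Prior Works}

Table~\ref{tab:comparison} summarizes the bounds. The upper bounds are direct extensions of the cited algorithms, and the lower bounds are our contribution. For constant accuracy and sparsity, the previously known classical lower bound is $\Omega(n+m)$~\cite{BS17}. By~\cite{BDGV26}, it can be improved by more than polylogarithmic factors only by charging for a resource other than time.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Model & Observables & Memory & Time & Reference\\
\midrule
Quantum & $s$-sparse & $\Ot(1)$ qubits & $\Ot(s(\sqrt n+\sqrt m))$ & \cite{BKL19,AG19}, Thm.~\ref{thm:upper}\\
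Classical & $s$-sparse & $\Ot(n)$ words & $\Ot(s(n+m))$ & \cite{BDGV26}, Thm.~\ref{thm:upper}\\
Classical & diagonal & $\Ot(1)$ words & $\Ot(n+m)$ & standard, Thm.~\ref{thm:upper}\\
\midrule
Classical & $1$-sparse & $S$ bits & $\Omega(m\sqrt{n/S})$ & Thm.~\ref{thm:main}(a)\\
Classical & $n^{o(1)}$-sparse & $n^{o(1)}$ bits & at least $mn^{1-o(1)}$ & Thm.~\ref{thm:main}(b)\\
\bottomrule
\end{tabular}
\caption{Feasibility at constant accuracy and arity $O(\log(mn))$. The lower bounds assume that the memory is at most a small constant times $\min\{m,n\}$. In the last row the sparsity depends on the memory bound.}
\label{tab:comparison}
\end{table}

We cut a computation into short blocks, following Borodin and Cook~\cite{BC82}. That method needs many outputs, so we treat queries to the functions $g_j$ as outputs. This is the idea of the two-oracle recording technique of Hao, Huang and Liu~\cite{HHL26}, and it is related to pebbling arguments for memory-bound functions~\cite{DNW05}. Gao, Ji and Xie~\cite{GJX26} use recording to show that a space bound can destroy a quantum query advantage. Here a space bound enlarges one.

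Our observables are built from signed matchings, as in the Hidden Matching problem~\cite{BJK04,GKKRW07}. One-way communication bounds do not suffice for us, because an SDP solver can reread its input and reconstruct the state. The cost of reconstruction is governed by the noisy parity problem of Chiplunkar et al.~\cite{CKKMP18}. They prove an $n^{1/2+\Omega(p)}$ query lower bound at noise rate $p$, improving on the birthday bound of Goldreich and Ron~\cite{GR02}; see also~\cite{PS26}. We need an exponent tending to one and control of exponentially unlikely events, and we obtain these by a different argument.

Reuse of quantum states also underlies the super-quadratic cryptanalytic attack of~\cite{BSS22}. A quartic gap for dequantized linear algebra is proved in~\cite{CHKO26}. Those results concern other problems and access models. For the problem studied here, the worst-case gap in $n$ and $m$ is only quadratic once linear memory is available.

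\subsection{Main Result 1: A Nearly Quartic Speedup in Small Space}

\begin{theorem}[Informal separation for feasibility]\label{thm:intro-main}
Consider $\eps$-feasibility with $m=n$, arity $O(\log n)$, and a fixed absolute constant $\eps>0$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item For every $S=n^{o(1)}$ there is a sparsity $s=n^{o(1)}$ at which randomized algorithms with $S$ bits of memory need time $n^{2-o(1)}$. A quantum algorithm with $\polylog(n)$ qubits takes time $n^{1/2+o(1)}$.
\item For $s=1$ and every $\xi\in(0,1)$, randomized algorithms with $n^\xi$ bits of memory need time $\Omega(n^{(3-\xi)/2})$. A quantum algorithm with $\polylog(n)$ qubits takes time $\Ot(\sqrt n)$.
\end{enumerate}
\end{theorem}

In the hard instances, constraint $0$ forces $X$ to be close to $\psi\psi^\top$, where $\psi$ is a hidden normalized sign vector. There are $M=\Theta(S)$ sparse observables $B_i$ with $\psi^\top B_i\psi\approx z_i/2$. The string $z\in\{\pm1\}^M$ is random, and it is too long for the classical memory by a constant factor. Each remaining constraint involves $k$ of these observables. To check it, an algorithm must submit a vector correlated with the corresponding bits of $z$.

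A quantum computer holding a few copies of $\psi$ can read any bit of $z$ when it is needed, and it keeps the copies afterwards. A classical computer must keep recomputing the bits that it could not store. We show that in $n^{1-o(1)}$ consecutive queries it can check only $O(S)$ constraints, whatever its memory contained at the start.

The difficulty is that so many queries expose a large number of cycles in the graphs of the observables, and each cycle carries information about $z$. We assign to every explored vertex a vector that records its ancestors in the exploration forest. This vector is fixed when the vertex is discovered. The edges that are not in the forest then contribute an adapted sum of bounded matrices, which matrix concentration controls. A path expansion converts this spectral bound into a bound on the likelihood ratio against an input that carries no information about $z$.

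\subsection{Main Result 2: Simultaneous Gibbs Estimation Requires Memory}

Our second result involves no functions $g_j$. It concerns the central subroutine of~\cite{BDGV26}, in the input model of that paper. Given a sparse Hamiltonian $H$ and sparse observables $A_1,\ldots,A_m$, the subroutine estimates every $\Tr(A_j\Omega_H)$, where $\Omega_H=e^{-H}/\Tr e^{-H}$.

\begin{theorem}[Informal separation for Gibbs expectations]\label{thm:intro-gibbs}
For every $\eta\in(0,1/2]$ there is $c>0$ such that the following holds for $n^\eta\le m\le n$. With $n^c$ bits of memory, estimating all $m$ expectations to a sufficiently small constant accuracy takes $mn^{1-\eta}$ classical queries, at sparsity $s\le n^\eta$ and $\norm H=O(\log n)$. This remains true if the expectations are promised to be bounded away from zero and only their signs are required. A quantum algorithm finds these signs in time $\Ot(s(\sqrt n+m))$ with $\polylog(n)$ qubits.
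\end{theorem}

For $m\approx\sqrt n$, the two running times are $n^{3/2-\eta}$ and $\Ot(n^{1/2+\eta})$. The lower bound also applies to any solver for ordinary sparse SDPs that reports the slacks of its solution (Corollary~\ref{cor:slacks}).

\subsection{Discussion}

For $m\ge n$, nearly linear memory is necessary and sufficient for classical time $\Ot(n+m)$ on~\eqref{eq:problem}. For diagonal observables, polylogarithmic memory is enough. The additional quantum advantage therefore distinguishes semidefinite from linear programming.

Our results have three limitations. They are oracle lower bounds. The exponent approaches four only when the sparsity is a large power of the classical memory, and at constant sparsity we prove exponent three. Finally, we do \emph{not} prove a super-quadratic separation for the one-bit decision problem at arity one.

There is an informal reason to expect that last case to be difficult. The solver of~\cite{BDGV26} splits into a few stages. Each stage reads a succinctly described set of $\Ot(s(n+m))$ input words and passes on a short message. A polynomially larger lower bound would thus seem to require a polynomially superlinear time--space tradeoff for an explicit decision problem, far beyond bounds such as those of~\cite{BSSV03}. Theorem~\ref{thm:intro-main} avoids this obstacle through logarithmic arity, and Theorem~\ref{thm:intro-gibbs} avoids it through a long output.

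\paragraph{Remaining Paper Organization.}
Section~\ref{sec:prelim} fixes the models and collects known tools. Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:planted} proves the query lower bound for a planted eigenvector. Sections~\ref{sec:feasibility} and~\ref{sec:gibbs} derive the two time--space tradeoffs from it.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Oracle Model}

We write $\norm\cdot$ for the operator norm of a matrix or the Euclidean norm of a vector, and $\norm\cdot_1$ for the trace norm or the $\ell_1$ norm. The notation $\Ot$ hides factors polynomial in $k$, the inverse accuracy, and $\log(mn)$. It never hides a power of $s$. We assume $s\le n$, and that $k$ and $1/\eps$ are at most polynomial in $mn$.

\begin{definition}[Input access]
A matrix query returns either a specified entry or the position of the $r$-th nonzero entry, from the left, of a specified row. A constraint query consists of an index $j$ and a point $v\in[-1,1]^k$. It returns $g_j(v)$ and a subgradient $w$ of $g_j$ at $v$ with $\norm w_1\le1$. Numbers are rationals with $O(\log(mn))$ bits. Quantum algorithms may make the same queries in superposition.
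\end{definition}

Our lower bounds hold even if a matrix query returns an entire row.

\subsection{Space-Bounded Computation}

A \emph{program} with time $T$ and space $S$ is a layered branching program of length $T$ with at most $2^S$ nodes per layer, where $S$ is an integer. Each nonterminal node is labeled by a query and has an outgoing edge for each possible answer. Edges may print output, which cannot be read back. A \emph{randomized program} is a distribution over programs, and it must be correct with probability at least $2/3$ on each valid input. This model includes every algorithm with $S$ bits of working memory and at most $T$ queries. It allows free computation, advice independent of the input, and repeated access to a random string.

A quantum algorithm is a circuit with intermediate measurements and classical control. Its time counts gates and queries, and its space counts both qubits and classical working bits. Rotation angles that depend only on the size parameters are part of the circuit.

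\subsection{Quantum Subroutines}

\begin{fact}\label{fact:quantum}
The following procedures exist for $s$-sparse input matrices of norm at most one.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item \textbf{Gibbs sampling}~\cite{AGGW17,AG19}. Let $H$ be a linear combination of $h$ input matrices whose coefficient vector has $\ell_1$ norm at most $b$. A state within trace norm $\zeta$ of $\Omega_H$ can be prepared in time $s\sqrt n\,P$ and space $P$, where $P=\operatorname{poly}(h,b,1/\zeta,\log(mn))$.
\item \textbf{Hamiltonian simulation}~\cite{GSLW19}. Controlled on the label of an input matrix $A$, the unitary $e^{i\tau A}$ with $|\tau|\le1$ can be applied to error $\zeta$ in time $s\polylog(mn/\zeta)$ and space $\polylog(mn/\zeta)$.
\item \textbf{Two-phase search}~\cite[Section~3.1]{AG19}, building on~\cite{HLM17,Aar18,BKL19}. Suppose that one circuit, controlled on $j$, implements each of $m+1$ two-outcome tests on a state $\rho$. With failure probability $\nu$, one can either find a test that accepts with probability at least $1/3$, or conclude that every test accepts with probability less than $2/3$. This takes $\polylog(m/\nu)$ copies of $\rho$ and $\sqrt m\polylog(m/\nu)$ times the time of one test. The space is $\polylog(m/\nu)$ times that of one test.
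\end{enumerate}
\end{fact}

The cited works emphasize time, and the space bounds come from their constructions. Procedures (i) and (ii) repeatedly apply block-encodings and reflections to the same logarithmic-size registers, and they never store a row. The list of $h$ terms can be scanned, so no quantum RAM is needed. Procedure (iii) is a binary search. Each of its steps runs phase estimation on a Grover iterate that acts on an index register and polylogarithmically many copies of the test register.

\subsection{A Path Bound for Ising Correlations}

The next lemma combines a Griffiths--Ginibre inequality~\cite{Gin70} with Fisher's path bound~\cite{Fis67}. We include the short proof.

\begin{lemma}[Path bound]\label{lem:ising}
Consider a loopless multigraph on $[n]$ with edge signs $y_e\in\{\pm1\}$, and let $0<\theta<1$. Let $x\in\{\pm1\}^n$ have law proportional to $\prod_{e=\{u,v\}}(1+\theta y_ex_ux_v)$. For $a\ne b$,
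\[
|\E[x_ax_b]|\le\sum_P\theta^{|P|},
\]
where $P$ ranges over the self-avoiding paths from $a$ to $b$, and $|P|$ is the number of edges of $P$.
\end{lemma}

\begin{proof}
Write $x_e=x_ux_v$ and $\theta=\tanh\lambda$. The law is proportional to $\exp(\lambda\sum_ey_ex_e)$. Let $\E_+$ denote expectation when all signs are $+1$. Take one configuration from each model and let $t$ be their coordinatewise product. Then $\E_+[x_ax_b]\pm\E[x_ax_b]$ is a positive multiple of
\[
\sum_t(1\pm t_at_b)\sum_xx_ax_b\exp\Bigl(\lambda\sum_e(1+y_et_e)x_e\Bigr).
\]
The inner sum is nonnegative, because the exponential expands into monomials with nonnegative coefficients. Hence $|\E[x_ax_b]|\le\E_+[x_ax_b]$.

For a set $F$ of edges, let $\partial F$ be its set of odd-degree vertices. Expanding the product gives
\[
\E_+[x_ax_b]=\sum_{\partial F=\{a,b\}}\theta^{|F|}\Big/\sum_{\partial F=\varnothing}\theta^{|F|}.
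\]
Every $F$ in the numerator is the disjoint union of a self-avoiding path from $a$ to $b$ and a set counted in the denominator. The claim follows.
\end{proof}

\section{Upper Bounds via Sample Reuse}\label{sec:upper}

We first check that the known solvers extend to arity $k$.

\begin{theorem}[Feasibility solvers]\label{thm:upper}
The $\eps$-feasibility problem can be solved with probability at least $2/3$
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item by a quantum algorithm with time $\Ot(s(\sqrt n+\sqrt m))$ and space $\Ot(1)$;
\item classically with time $\Ot(s(n+m))$ and $\Ot(n)$ words of memory;
\item classically with time $\Ot(n+m)$ and $\Ot(1)$ words of memory, if all observables are diagonal.
\end{enumerate}
The classical bounds use the real-arithmetic model of~\cite{BDGV26}. If $\val\le0$, each algorithm returns a Hamiltonian with $\Ot(1)$ terms whose Gibbs state satisfies every constraint to within $\eps$.
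\end{theorem}

\begin{proof}
Let $\alpha=\eps/6\le1$, $R=\lceil\alpha^{-2}\ln n\rceil$ and $H_1=0$. In round $t\le R$, put $\rho_t=\Omega_{H_t}$ and run a search with one of two outcomes.
\begin{itemize}[leftmargin=1.5em]
\item It concludes that $g_j(\cA_j(\rho_t))\le6\alpha$ for all $j$. We then accept and return $H_t$.
\item It returns an index $j$ with $g_j(\cA_j(\rho_t))>4\alpha$ and a point $\hat v$ with $\norm{\hat v-\cA_j(\rho_t)}_\infty\le\alpha$. We then query a subgradient $w$ at $\hat v$, and set $F_t=\sum_iw_iA_{j,i}$ and $H_{t+1}=H_t+\alpha F_t$.
\end{itemize}
We reject if all $R$ rounds end with an update.

Acceptance implies $\val\le\eps$. Conversely, suppose that $X$ satisfies $g_j(\cA_j(X))\le0$ for all $j$. In an update round, convexity gives
\[
\Tr F_t(\rho_t-X)\ge\langle w,\hat v-\cA_j(X)\rangle-\alpha\ge g_j(\hat v)-\alpha>2\alpha .
\]
Since $\norm{F_t}\le1$, the matrix multiplicative weights bound~\cite{AK16} gives $\sum_{t\le R}\Tr F_t(\rho_t-X)\le\alpha R+\alpha^{-1}\ln n\le2\alpha R$. So the algorithm does not reject. It remains to implement each search with failure probability $1/(3R)$.

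For (i), prepare copies of a state $\tilde\rho$ within trace norm $\alpha/2$ of $\rho_t$. A Hadamard test for $e^{i\alpha A}$ has a $\pm1$ outcome with mean $\Tr(\tilde\rho\sin(\alpha A))$, and $\norm{\alpha^{-1}\sin(\alpha A)-A}\le\alpha^2/6$. Therefore $O(k\alpha^{-4}\log(2k/\nu))$ copies give an estimate $\hat v\in[-1,1]^k$ within $\alpha$ of $\cA_j(\rho_t)$ in every coordinate, except with probability $\nu$. Let test $j$ compute this estimate with $\nu=1/10$ and accept if $g_j(\hat v)>5\alpha$. The test takes time $\Ot(s)$ and space $\Ot(1)$. It accepts with probability at least $9/10$ if $g_j(\cA_j(\rho_t))>6\alpha$, and at most $1/10$ if $g_j(\cA_j(\rho_t))\le4\alpha$. Two-phase search gives the required conclusion or index, and fresh copies then give $\hat v$. In total, $\Ot(1)$ Gibbs states are prepared.

For (ii), the estimator of~\cite[Theorem~5.1]{BDGV26} approximates all $(m+1)k$ expectations to within $\alpha$ in time $\Ot(s(n+m))$. It computes $\Ot(1)$ vectors of length $n$ and samples one coordinate of each. The estimate for an observable depends only on these data and $\Ot(1)$ of its rows. We can therefore process the constraints one at a time and return the first with $g_j(\hat v)>5\alpha$.

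For (iii), $\rho_t$ is a probability distribution on $[n]$. One scan with weighted reservoir sampling draws $\Ot(1)$ independent indices from it. By Hoeffding's inequality and a union bound, these indices estimate all expectations to within $\alpha$. We then proceed as in (ii).
\end{proof}

\section{Probing a Planted Eigenvector}\label{sec:planted}

Let $n$ be even, and fix an integer $D\ge1$, a bias $\theta\in(0,1]$ and signs $\sigma\in\{\pm1\}^D$. The \emph{planted law} $\Prb_\sigma$ is defined as follows. Draw $x\in\{\pm1\}^n$ and perfect matchings $\pi_1,\ldots,\pi_D$ of $[n]$, all uniformly and independently. Given these, label each edge $\{a,b\}$ of $\pi_r$ independently by a sign with mean $\theta\sigma_rx_ax_b$. Let $W_r$ be the signed adjacency matrix of $\pi_r$, and put $\psi=x/\sqrt n$. Under the \emph{null law} $\Prb_*$, the matchings are drawn in the same way and the labels are independent uniform signs.

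A \emph{probe} $(r,a)$ returns the partner of $a$ in $\pi_r$ and the label of that edge. The following theorem says that an event which is very unlikely under the null law remains unlikely under every planted law.

\begin{theorem}[Domination by the null law]\label{thm:domination}
Let $\Lambda\ge1$ be an integer, and consider a deterministic adaptive algorithm that makes at most $Q$ probes. Assume one of the following.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item $\Lambda\le n$ and $Q\le\sqrt{n\Lambda}/8$.
\item For some $\delta\in(0,1)$,
\begin{equation}\label{eq:noisy-conditions}
\theta^2D^{1-\delta}\le\frac14,\qquad
\frac1\theta\ge8\bigl(\Lambda+\ln(2n)\bigr),\qquad
Q\le\frac{n^{1-\delta}}{24D}.
\end{equation}
\end{enumerate}
Then, for every $\sigma$ and every set $E$ of transcripts,
\[
\Prb_\sigma[E]\le2^\Lambda\,\Prb_*[E]+2^{1-\Lambda}.
\]
\end{theorem}

The proof has three steps. We first compute the likelihood ratio, which already gives (a). We then bound the matrix formed by the collisions of the exploration. Finally, we use this bound to control the posterior correlations and obtain (b).

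\subsection{The Exploration Process}

We may assume that no probe asks for an edge that is already known. If the algorithm stops early, the remaining steps do nothing. Write the $t$-th probe as $(r_t,a_t)$ and its answer as $(b_t,y_t)$.

We grow a rooted forest on the visited vertices. If $a_t$ has not been visited, it first becomes a new root. If $b_t$ has not been visited, it becomes a child of $a_t$. Otherwise we call the new edge a \emph{collision} and leave the forest unchanged.

Under either law, condition on the first $t-1$ answers. The probability of the observed labels depends on the matchings only through the revealed edges. So $b_t$ is uniform among the vertices other than $a_t$ whose partner in $\pi_{r_t}$ is unknown, and under $\Prb_\sigma$ it is independent of $x$. Both hypotheses imply $Q\le n/8$. Consequently, each vertex equals $b_t$ with conditional probability at most $2/n$, and a collision has conditional probability at most $4Q/n$.

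Under $\Prb_\sigma$, the posterior law of $x$ after $t$ probes is proportional to
\begin{equation}\label{eq:posterior}
\prod_{\tau\le t}\bigl(1+\theta\sigma_{r_\tau}y_\tau x_{a_\tau}x_{b_\tau}\bigr).
\end{equation}
Let $\mu_t(a,b)$ be the posterior mean of $x_ax_b$. Given the past and $b_t$, the label $y_t$ has mean $\theta\sigma_{r_t}\mu_{t-1}(a_t,b_t)$. Hence, on transcripts of positive planted probability, the likelihood ratio of $\Prb_\sigma$ to $\Prb_*$ is
\begin{equation}\label{eq:likelihood}
L=\prod_{t\le Q}\bigl(1+\theta\sigma_{r_t}y_t\,\mu_{t-1}(a_t,b_t)\bigr).
\end{equation}
If $b_t$ was unvisited, then $x_{b_t}$ does not occur in the posterior at time $t-1$, and the $t$-th factor is one. Only collisions contribute to $L$.

\begin{proof}[Proof of Theorem~\ref{thm:domination}(a)]
The planted probability of at least $\Lambda$ collisions is at most
\[
\binom Q\Lambda\Bigl(\frac{4Q}n\Bigr)^\Lambda\le\Bigl(\frac{4eQ^2}{n\Lambda}\Bigr)^\Lambda\le2^{-\Lambda}.
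\]
On all other transcripts, $L\le2^\Lambda$.
\end{proof}

\subsection{Ancestor Vectors and the Collision Matrix}

Assume~\eqref{eq:noisy-conditions} in this subsection and the next. In particular, $\theta\le1/8$. For a visited vertex $u$, let $u_0=u,u_1,u_2,\ldots$ be the path from $u$ to its root, and define the \emph{ancestor vector}
\[
\ell_u=\sum_{h\ge0}\theta^he_{u_h}\in\R^n .
\]
This vector does not change after $u$ is first visited. Its entries are nonnegative, and $\norm{\ell_u}^2\le2$. If $u$ and $v$ are at distance $h$ in the forest, the coordinate of their lowest common ancestor shows that
\begin{equation}\label{eq:lca}
\langle\ell_u,\ell_v\rangle\ge\theta^h.
\end{equation}
Let $G=\sum_u\ell_u\ell_u^\top$, where the sum is over all vertices visited during the run.

\begin{lemma}[Forest bound]\label{lem:forest}
On every transcript, $\norm G\le4n^\delta$.
\end{lemma}

\begin{proof}
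Let $\Pi$ map $e_u$ to the basis vector of the parent of $u$, and to zero if $u$ is a root or is unvisited. With $V=\sum_{h\ge0}\theta^h\Pi^h$, we have $\ell_u=Ve_u$ and $G\preceq VV^\top$. The matrix $\Pi^h(\Pi^h)^\top$ is diagonal, and its entries count descendants at depth $h$. Each vertex has at most $D$ children, so
\[
\norm{\Pi^h}^2\le\min\{D^h,n\}\le D^{h(1-\delta)}n^\delta .
\]
The first condition in~\eqref{eq:noisy-conditions} now gives $\norm V\le n^{\delta/2}\sum_{h\ge0}2^{-h}=2n^{\delta/2}$.
\end{proof}

Define the \emph{collision matrix}
\[
N_t=\sum_{\substack{\tau\le t\\ \tau\text{ a collision}}}\bigl(\ell_{a_\tau}\ell_{a_\tau}^\top+\ell_{b_\tau}\ell_{b_\tau}^\top\bigr).
\]
There may be about $Q^2/n$ collisions. The next lemma shows that they cannot concentrate in any one direction.

\begin{lemma}[Collision bound]\label{lem:collision}
$\Prb_\sigma\bigl[\theta\norm{N_Q}>1/2\bigr]\le2^{-\Lambda}$.
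\end{lemma}

\begin{proof}
Put $Y_t=(N_t-N_{t-1})/4$, so that $0\preceq Y_t\preceq I$. Let $\overline Y_t$ be its conditional expectation given the first $t-1$ answers. Those answers determine $\ell_{a_t}$ and the ancestor vectors of all visited vertices. The bounds on the law of $b_t$ therefore give, on every transcript,
\[
4\overline Y_t\preceq\frac{4Q}n\,\ell_{a_t}\ell_{a_t}^\top+\frac2n\,G .
\]
A vertex is probed at most once in each matching. Summing over $t$ and applying Lemma~\ref{lem:forest}, we get
\begin{equation}\label{eq:compensator}
4\sum_{t\le Q}\overline Y_t\preceq\frac{6QD}n\,G\preceq I .
\end{equation}

We now use the standard matrix supermartingale argument~\cite{Tro11}. Since $e^Y\preceq I+(e-1)Y$ for $0\preceq Y\preceq I$, the logarithm of the conditional expectation of $e^{Y_t}$ is at most $(e-1)\overline Y_t$. Lieb's concavity theorem gives $\E\Tr e^{A+Y}\le\Tr\exp(A+\log\E e^Y)$ for fixed Hermitian $A$~\cite[Corollary~3.3]{Tro12}. It follows that
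\[
Z_t=\Tr\exp\Bigl(\sum_{\tau\le t}\bigl(Y_\tau-(e-1)\overline Y_\tau\bigr)\Bigr)
\]
is a supermartingale with $Z_0=n$. If $\theta\norm{N_Q}>1/2$, then~\eqref{eq:compensator} gives $Z_Q\ge\exp\bigl(\frac1{8\theta}-\frac{e-1}4\bigr)$. By Markov's inequality, this has probability at most $2ne^{-1/(8\theta)}\le2^{-\Lambda}$.
\end{proof}

\subsection{Posterior Correlations and Proof of the Domination Theorem}

\begin{lemma}[Small posterior correlations]\label{lem:correlations}
If $\theta\norm{N_t}\le1/2$, then $\sum_{b\ne a}\mu_t(a,b)^2\le32n^\delta$ for every vertex $a$.
\end{lemma}

\begin{proof}
The correlation vanishes unless both vertices have been visited by time $t$, so assume that they have. Define
\[
\widetilde N=\sum_{\substack{\tau\le t\\ \tau\text{ a collision}}}\bigl(\ell_{a_\tau}\ell_{b_\tau}^\top+\ell_{b_\tau}\ell_{a_\tau}^\top\bigr).
\]
Then $-N_t\preceq\widetilde N\preceq N_t$, so $\theta\norm{\widetilde N}\le1/2$.

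Apply Lemma~\ref{lem:ising} to the posterior~\eqref{eq:posterior}. A self-avoiding path from $a$ to $b$ is determined by the sequence of oriented collision edges $(u_1,v_1),\ldots,(u_p,v_p)$ that it uses, because the forest paths between them are unique. By~\eqref{eq:lca}, its weight is at most
\[
\theta^p\langle\ell_a,\ell_{u_1}\rangle\langle\ell_{v_1},\ell_{u_2}\rangle\cdots\langle\ell_{v_p},\ell_b\rangle ,
\]
where the product means $\langle\ell_a,\ell_b\rangle$ if $p=0$. All such products are nonnegative. Summing over all sequences gives
\[
|\mu_t(a,b)|\le\sum_{p\ge0}\ell_a^\top(\theta\widetilde N)^p\ell_b=\langle w,\ell_b\rangle,
\qquad w:=(I-\theta\widetilde N)^{-1}\ell_a .
\]
We have $\norm w^2\le4\norm{\ell_a}^2\le8$. Hence $\sum_{b\ne a}\mu_t(a,b)^2\le w^\top Gw\le32n^\delta$ by Lemma~\ref{lem:forest}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:domination}(b)]
Define $\widetilde L$ as in~\eqref{eq:likelihood}, but replace the $t$-th factor by one whenever $\theta\norm{N_{t-1}}>1/2$. Under $\Prb_*$, the label $y_t$ is uniform given the past and $b_t$. By Lemma~\ref{lem:correlations}, the conditional second moment of each factor is at most $1+\theta^2\cdot\frac2n\cdot32n^\delta$. Thus
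\[
\E_*\bigl[\widetilde L^2\bigr]\le\exp\bigl(64\theta^2Qn^{\delta-1}\bigr)\le2 .
\]
The matrices $N_t$ increase in the semidefinite order, so $L=\widetilde L$ whenever $\theta\norm{N_Q}\le1/2$. Lemma~\ref{lem:collision} and the Cauchy--Schwarz inequality yield
\[
\Prb_\sigma[E]\le\E_*\bigl[\widetilde L\,\mathbf 1_E\bigr]+2^{-\Lambda}\le\sqrt{2\,\Prb_*[E]}+2^{-\Lambda}.
\]
Finally, $\sqrt{2p}\le2^\Lambda p+2^{-\Lambda}$ for all $p\ge0$.
\end{proof}

\subsection{Hiding a String in Sparse Observables}\label{sec:ensemble}

Both lower bounds use the following \emph{ensemble} with parameters $(M,k,d,\theta)$. Draw $z\in\{\pm1\}^M$ uniformly, and set $z_{M+1}=\cdots=z_{M+k}=1$. Take $D=(M+k)d$ matchings, divided into $M+k$ groups of size $d$. Put $\sigma_r=z_i$ for every $r$ in group $i$, and sample from $\Prb_\sigma$. Define
\[
B_i=\frac1{2\theta d}\sum_{r\text{ in group }i}W_r,\qquad i\in[M+k].
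\]
Each $B_i$ is symmetric and $d$-row-sparse, and any of its rows can be computed from $d$ probes.

\begin{lemma}[Planted eigenvector]\label{lem:spike}
Fix $\sigma$ and a set $U\subseteq[D]$ on which $\sigma_r$ has a common value $\zeta$. For $\beta\ge1/(n-1)$,
\[
\Prb_\sigma\Bigl[\Bigl\|\frac1{2\theta|U|}\sum_{r\in U}W_r-\frac\zeta2\psi\psi^\top\Bigr\|>\beta\Bigr]\le2n\exp\bigl(-\beta^2\theta^2|U|/32\bigr).
\]
\end{lemma}

\begin{proof}
Given $x$, these matrices are independent, have norm one, and have mean $\theta\zeta(n\psi\psi^\top-I)/(n-1)$. So the mean of the normalized sum is within $1/(2(n-1))\le\beta/2$ of $\frac\zeta2\psi\psi^\top$. By the matrix Hoeffding inequality~\cite[Theorem~1.3]{Tro12}, a sum of $|U|$ independent centered symmetric matrices of norm at most two has norm above $\tau$ with probability at most $2n\exp(-\tau^2/(32|U|))$. Take $\tau=\beta\theta|U|$.
\end{proof}

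We next pass from short explorations to long computations. Suppose that the steps of a program make \emph{claims}. Each claim has an index $j\in[m]$, and whether it is true depends only on $z$.

\begin{lemma}[Progress in small space]\label{lem:blocks}
Consider a randomized program with space $S\ge9$ and time $T\le2^S$, run on an input built from the ensemble. Let $p,q,K$ be positive integers, and assume the following.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item Each query can be answered from at most $p$ probes, with no other knowledge of the sample.
\item Hypothesis (a) or (b) of Theorem~\ref{thm:domination} holds with $\Lambda=3S$ and $Q=pq$.
\item Any fixed list of claims that can be made in $q$ steps contains true claims with $K$ distinct indices with probability at most $2^{-6S}$ over $z$.
\end{enumerate}
Then, with probability at least $0.99$, the run makes true claims for at most $K\lceil T/q\rceil$ distinct indices.
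\end{lemma}

\begin{proof}
Fix the randomness of the program and cut it into blocks of at most $q$ layers. Fix a block and any node in its first layer. Starting from that node defines a deterministic algorithm with at most $Q$ probes, whose transcript determines its claims. Let $E_z$ be the set of transcripts whose claims include $K$ with distinct indices that are true for $z$. The null law does not depend on $z$, so (iii) gives $\E_z\Prb_*[E_z]\le2^{-6S}$. By Theorem~\ref{thm:domination},
\[
\E_z\,\Prb_{\sigma(z)}[E_z]\le2^{3S}2^{-6S}+2^{1-3S}=3\cdot2^{-3S}.
\]
There are at most $T2^S\le2^{2S}$ choices of block and starting node. With probability at least $1-3\cdot2^{-S}\ge0.99$, none of them yields true claims for $K$ distinct indices. This includes the starting nodes that the actual run reaches.
\end{proof}

\section{The Time--Space Tradeoff for Semidefinite Feasibility}\label{sec:feasibility}

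\begin{theorem}[Main theorem]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $n$ be even, let $\eps=2^{-10}$, and let $\log_2(mn)\le S\le c\min\{m,n\}$. Suppose that a randomized program with time $T$ and space $S$ solves $\eps$-feasibility for all instances of arity at most $C\log_2(mn)$ and sparsity $s$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item If $s=1$, then $T\ge c\,m\sqrt{n/S}$.
\item If $\delta\in(0,1/2]$ and $(CS)^{2/\delta}\le s\le n^{(1-\delta)/3}$, then $T\ge mn^{1-\delta}/s^3$.
\end{enumerate}
\end{theorem}

We first assign observables to constraints so that the relevant bits of $z$ are hard to guess. We then construct feasible and infeasible instances that only a correct guess can tell apart. Lemma~\ref{lem:blocks} limits the rate of correct guesses.

\subsection{Assigning Observables to Constraints}

Let $C_0$ be a sufficiently large absolute constant. Let $k$ be the least power of two that is at least $C_0\log_2(mn)$, and set
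\[
K=\lceil2^{11}S/k\rceil,\qquad M=2^{16}Kk .
\]
Then $k,K,M\le C_1S$ for an absolute constant $C_1$. We choose $C$ large and $c$ small after fixing $C_0$ and $C_1$. The range of $S$ forces $m,n\ge1/c$, so we may assume that $n$ is large, $S\ge9$, and $K\le m/20$.

\begin{lemma}[Expanding tuples]\label{lem:expander}
There are tuples $J_1,\ldots,J_m\in[M]^k$ such that any $K$ of them together contain at least $7Kk/8$ distinct elements.
\end{lemma}

\begin{proof}
Choose all entries uniformly and independently. Read the $Kk$ entries of $K$ fixed tuples in order. Each repeats an earlier entry with conditional probability at most $Kk/M=2^{-16}$. So at least $Kk/8$ repeats occur with probability at most $2^{Kk}\cdot2^{-16Kk/8}=2^{-Kk}$. There are at most $m^K<2^{Kk}$ choices of the $K$ tuples.
\end{proof}

Fix such tuples. For $v\in[-1,1]^k$, define
\[
\phi_j(v)=\frac1k\sum_{i=1}^kz_{J_j(i)}v_i .
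\]
We say that the pair $(j,v)$ is a \emph{hit} if $\phi_j(v)>1/4$.

\begin{lemma}[Guessing bound]\label{lem:guess}
A fixed list of at most $n$ pairs $(j,v)$ contains hits with $K$ distinct indices with probability at most $2^{-6S}$ over $z$.
\end{lemma}

\begin{proof}
Fix $K$ pairs with distinct indices. If all are hits, their $Kk$ terms $z_{J_j(i)}v_i$ sum to more than $Kk/4$. Delete every term whose coordinate of $z$ has occurred in an earlier term. By Lemma~\ref{lem:expander}, at most $Kk/8$ terms are deleted, so the others sum to more than $Kk/8$. They are independent, centered, and lie in $[-1,1]$. Hoeffding's inequality bounds the probability by $e^{-Kk/128}$. Since $k\ge256\ln n$, a union bound gives
\[
n^Ke^{-Kk/128}\le e^{-Kk/256}\le e^{-8S}\le2^{-6S}.\qedhere
\]
\end{proof}

\subsection{The Hard Instances}

For part (a), take $d=\theta=1$. For part (b), let $d$ be the largest number of the form $k4^a$, with $a$ an integer, that is at most $s$, and put $\theta=2^{-a}$. Then $s/4<d\le s$ and $\theta^2d=k$. Draw $B_1,\ldots,B_{M+k}$ from the ensemble, and let $\overline B=\frac1k\sum_{i=1}^kB_{M+i}$. Call the sample \emph{regular} if
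\begin{equation}\label{eq:regular}
\Bigl\|\overline B-\frac12\psi\psi^\top\Bigr\|\le\eps,\qquad\text{and}\qquad
\norm{B_i}\le1,\quad\Bigl|\psi^\top B_i\psi-\frac{z_i}2\Bigr|\le\eps\quad\text{for all }i .
\end{equation}
In part (a), the conditions on $B_i$ always hold. Every other condition follows from an application of Lemma~\ref{lem:spike} with $\beta=\eps$ and $\theta^2|U|\ge k$. The probability of an irregular sample is therefore at most $2n(M+k+1)e^{-\eps^2k/32}$. Since $M\le2^{27}n+2^{16}k$, this is at most $0.01$ when $C_0$ is large.

Define the observables by
\[
A_{0,i}=B_{M+i},\qquad A_{j,i}=B_{J_j(i)}\quad(j\in[m],\ i\in[k]).
\]
The instance $\cI_0$ has
\[
g_0(v)=\max\Bigl\{0,\ \frac12-\eps-\frac1k\sum_iv_i\Bigr\},\qquad
g_j(v)=\max\{0,\phi_j(v)-1\}=0\quad(j\in[m]).
\]
For $j\in[m]$, the instance $\cI_j$ is obtained from $\cI_0$ by tightening constraint $j$ to
\[
g_j(v)=\max\{0,\phi_j(v)-1/4\}.
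\]
All these functions are convex and $1$-Lipschitz in $\ell_\infty$. The oracle returns the zero subgradient wherever the value is zero. Thus $\cI_0$ and $\cI_j$ give different answers only on constraint queries $(j,v)$ that are hits.

\begin{lemma}[Feasibility gap]\label{lem:gap}
For a regular sample, $\cI_0$ has $\val=0$, and every $\cI_j$ with $j\in[m]$ has $\val>\eps$.
\end{lemma}

\begin{proof}
By~\eqref{eq:regular}, all functions of $\cI_0$ vanish at $X=\psi\psi^\top$. Now let $X\in\cS_n$ satisfy $g_0(\cA_0(X))\le\eps$. Then $\Tr(\overline BX)\ge\frac12-2\eps$, so $\psi^\top X\psi\ge1-6\eps$. The Fuchs--van de Graaf inequality gives $\norm{X-\psi\psi^\top}_1\le2\sqrt{6\eps}<0.16$. Hence, for every $i$,
\[
z_i\Tr(B_iX)\ge\tfrac12-\eps-0.16>\tfrac14+\eps .
\]
The tightened constraint of $\cI_j$ therefore has value greater than $\eps$ at $X$.
\end{proof}

\subsection{Proof of the Main Theorem}

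\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both claimed bounds are at most $mn$, so we may assume $T\le mn\le2^S$. Run the program on $\cI_0$, and let $\Gamma$ be the number of indices $j\in[m]$ for which it makes a constraint query that is a hit.

\paragraph{Many hits are necessary.}
Fix a regular sample and $j\in[m]$. Run the program on $\cI_0$ and $\cI_j$ with the same randomness. By Lemma~\ref{lem:gap}, the outputs differ with probability at least $1/3$. They can differ only if the run on $\cI_0$ makes a hit with index $j$. Summing over $j$ and averaging over the sample gives
\begin{equation}\label{eq:hits-lower}
\E\Gamma\ge0.99\cdot m/3=0.33m .
\end{equation}

\paragraph{Hits arrive slowly.}
Regard a constraint query $(j,v)$ with $j\ge1$ as the claim that $(j,v)$ is a hit. On $\cI_0$, the answers to constraint queries do not depend on the sample, and a matrix query costs at most $d$ probes. So condition (i) of Lemma~\ref{lem:blocks} holds with $p=d$. Condition (iii) holds for every $q\le n$ by Lemma~\ref{lem:guess}. If $q\le n$ is a positive integer for which (ii) also holds, then
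\[
\E\Gamma\le K(T/q+1)+0.01m\le KT/q+0.06m .
\]
Together with~\eqref{eq:hits-lower}, this gives
\begin{equation}\label{eq:tradeoff}
T\ge\frac{mq}{4K}.
\end{equation}

\paragraph{Part (a).}
Take $q=\lfloor\sqrt{3nS}/8\rfloor$. Since $d=1$ and $3S\le n$, hypothesis (a) of Theorem~\ref{thm:domination} holds. As $K\le C_1S$, inequality~\eqref{eq:tradeoff} gives $T\ge c\,m\sqrt{n/S}$.

\paragraph{Part (b).}
Take $q=\lfloor n^{1-\delta}/(24Dd)\rfloor$. We check~\eqref{eq:noisy-conditions} for $\Lambda=3S$ and $Q=qd$. The third condition holds by the choice of $q$. Since $d>s/4$ and $\delta\le1/2$, we have $d^\delta\ge(CS)^2/2$ and $d\ge(CS)^4/4$. For large $C$, it follows that
\[
\theta^2D^{1-\delta}\le\frac{k(M+k)}{d^\delta}\le\frac{4C_1^2}{C^2}\le\frac14,
\qquad
\frac1\theta=\sqrt{\frac dk}\ge32S\ge8\bigl(3S+\ln(2n)\bigr).
\]
Also $192K(M+k)\le384C_1^2S^2\le s$. In particular, $24Dd=24(M+k)d^2\le s^3\le n^{1-\delta}$, so $q\ge1$ and the floor loses at most a factor of two. Now~\eqref{eq:tradeoff} gives
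\[
T\ge\frac{mn^{1-\delta}}{192K(M+k)d^2}\ge\frac{mn^{1-\delta}}{s^3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro-main}]
The quantum bounds follow from Theorem~\ref{thm:upper}(i), and the classical bound in (ii) follows from Theorem~\ref{thm:main}(a). For (i), we may increase $S$ to at least $\log_2(mn)$. Set $\delta=\sqrt{\ln(CS)/\ln n}$ and $s=\lceil(CS)^{2/\delta}\rceil=\lceil n^{2\delta}\rceil$. Then $\delta\to0$, and Theorem~\ref{thm:main}(b) gives $T=\Omega(mn^{1-7\delta})$ for large even $n$.
\end{proof}

The same choice of parameters gives a speedup of power $4-O(\sqrt\xi)$ against memory $n^\xi$, for small constant $\xi$.

\section{The Time--Space Tradeoff for Simultaneous Gibbs Estimation}\label{sec:gibbs}

In this section there are only matrix queries. An instance of the \emph{Gibbs sign problem} with gap $\alpha$ consists of a known number $b$ and $s$-sparse Hermitian matrices $A_0,A_1,\ldots,A_m$ of norm at most one. With $H=-bA_0$, the promise is that $|\Tr(A_j\Omega_H)|\ge\alpha$ for every $j\in[m]$. An algorithm must print every pair $(j,\operatorname{sign}\Tr(A_j\Omega_H))$, in any order, and no incorrect pair. Estimating all expectations to accuracy $\alpha/2$ solves this problem.

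\begin{theorem}[Gibbs sign problem]\label{thm:gibbs}
For every $\eta\in(0,1/2]$ there are constants $\alpha,c,b_0>0$ such that the following holds. Let $n$ be even and sufficiently large, and let $n^\eta\le m\le n$. Consider the Gibbs sign problem with gap $\alpha$, sparsity $s=\lfloor n^\eta\rfloor$ and $b=b_0\ln n$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item A quantum algorithm solves it in time $\Ot(s(\sqrt n+m))$ and space $\Ot(1)$.
\item Every randomized program that solves it in space at most $n^c$ has time $T\ge mn^{1-\eta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), prepare $\Ot(1)$ approximate copies of $\Omega_H$, and let $|\Psi\rangle$ be a purification of these copies together with the workspace. The estimator in the proof of Theorem~\ref{thm:upper} gives a unitary $U_j$, of cost $\Ot(s)$, that computes the $j$-th sign from $|\Psi\rangle$ with error probability at most $(100m)^{-2}$. For each $j$ in turn, apply $U_j$, copy the sign to the output, and apply $U_j^{-1}$. On $|\Psi\rangle$, this operation is within $2/(100m)$ in norm of the operation that appends the correct sign and leaves $|\Psi\rangle$ unchanged. By the triangle inequality, the total error is at most $1/50$.

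For (ii), each sign will be the majority of a constant number of bits of $z$.

\paragraph{Parameters.}
Put $\delta=\eta/4$, $t=\lceil4/\delta^2\rceil$, $h=2t-1$ and $\beta=1/(16h)$. Take $\alpha=1/(4h)$, $b_0=1/\beta$, $c=\delta/(2t)$ and $S=\lfloor n^c\rfloor$. Implicit constants below depend on $\eta$.

Choose a prime $P\in[m^{1/t},2m^{1/t}]$. For large $n$ we have $P>h$. Let $M=hP=O(n^{\delta^2/4})$, and identify $[M]$ with $[h]\times\mathbb F_P$. Choose $m$ distinct polynomials $f_j$ of degree less than $t$ over $\mathbb F_P$, and let $J_j=\{(a,f_j(a)):a\in[h]\}$. Any $t$ elements of $[M]$ lie together in at most one of these sets.

Let $\kappa=\Theta(\beta^{-2}\log n)$ be a power of two, with a sufficiently large implicit constant. Choose $d=\kappa4^a\in(n^{\delta/2}/4,n^{\delta/2}]$ and $\theta=2^{-a}$. Draw the ensemble with parameters $(M,1,d,\theta)$, and set
\[
A_0=B_{M+1},\qquad A_j=\frac1h\sum_{i\in J_j}B_i .
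\]
These matrices have row sparsity at most $hd\le s$.

\paragraph{The promise.}
By Lemma~\ref{lem:spike}, with probability at least $0.99$ we have $\norm{B_i-\frac{z_i}2\psi\psi^\top}\le\beta$ for all $i$. Suppose this holds, and let $X\succeq0$ satisfy
\begin{equation}\label{eq:near-optimal}
\Tr X\le1,\qquad\Tr(A_0X)\ge\lambda_{\max}(A_0)-\beta .
\end{equation}
Then $1-6\beta\le\psi^\top X\psi\le1$, and so $|\Tr(B_iX)-z_i/2|\le4\beta$ for all $i$. Consequently,
\[
\Bigl|\Tr(A_jX)-\frac1{2h}\sum_{i\in J_j}z_i\Bigr|\le\frac1{4h}.
\]
Since $h$ is odd, $|\Tr(A_jX)|\ge\alpha$, and its sign is the majority of $(z_i)_{i\in J_j}$. The Gibbs state maximizes $b\Tr(A_0X)$ plus the von Neumann entropy over $\cS_n$, and the entropy lies in $[0,\ln n]$. So $X=\Omega_H$ satisfies~\eqref{eq:near-optimal}, and the instance is valid.

\paragraph{Guessing majorities.}
Regard a printed pair as a claim about the majority on $J_j$. Set $R=6S\cdot2^t$ and $K=(hR)^t+1=O(n^{\delta/2})$. From any $K$ distinct sets $J_j$, we can select $R$ in sequence so that each has at least $t$ elements outside the union of the earlier ones. Indeed, that union has at most $hR$ elements, so at most $(hR)^t<K$ of the sets meet it in $t$ or more elements. Any other set has at least $h-(t-1)=t$ new elements.

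Now fix a list of claims. Say that a block of the computation \emph{succeeds} if its claims involve at least $K$ distinct indices and all of them are true. For a fixed list with at least $K$ indices, select $R$ claims as above. Given the earlier bits, $t$ specified new bits all oppose the claimed sign with probability $2^{-t}$, and in that case the claim is false. A fixed list therefore succeeds with probability at most $(1-2^{-t})^R\le e^{-6S}\le2^{-6S}$.

\paragraph{The tradeoff.}
We may assume $T\le mn\le2^S$. A query costs at most $hd$ probes, and $D=(M+1)d$. Set
\[
q=\Bigl\lfloor\frac{n^{1-\delta}}{24Dhd}\Bigr\rfloor\ge n^{1-3\delta}.
\]
For large $n$, conditions~\eqref{eq:noisy-conditions} hold with $\Lambda=3S$ and $Q=qhd$, because
\[
\theta^2D^{1-\delta}\le\frac{\kappa(M+1)}{d^\delta}=O\bigl(n^{-\delta^2/4}\log n\bigr),
\qquad
\frac1\theta=\Omega\Bigl(\frac{n^{\delta/4}}{\sqrt{\log n}}\Bigr),
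\qquad S\le n^{\delta/8}.
\]
Repeat the proof of Lemma~\ref{lem:blocks}, now taking $E_z$ to be the set of transcripts on which the block succeeds for $z$. That proof uses only the bound $\E_z\Prb_*[E_z]\le2^{-6S}$, which we have just established. It shows that, with probability at least $0.99$, no block of at most $q$ steps succeeds.

The instance is valid and the program is correct with probability at least $0.99\cdot\frac23$. So there is a correct run on a valid instance in which no block succeeds. All claims in this run are true, so each block prints fewer than $K$ distinct indices. Hence $m\le K\lceil T/q\rceil$, and for large $n$,
\[
T\ge q\Bigl(\frac mK-1\Bigr)\ge mn^{1-4\delta}=mn^{1-\eta}.\qedhere
\]
\end{proof}

\begin{corollary}[Reporting the slacks of an ordinary SDP]\label{cor:slacks}
In the setting of Theorem~\ref{thm:gibbs}, consider the SDP
\[
\max\bigl\{\Tr(A_0X):X\succeq0,\ \Tr X\le1,\ \Tr(A_jX)\le1\ \text{for all }j\in[m]\bigr\}.
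\]
Suppose that a randomized program with space at most $n^c$ prints, to accuracy $\alpha/2$, the slacks $1-\Tr(A_jX)$ of some $X\succeq0$ with $\Tr X\le1$ whose objective value is within $\alpha/4$ of the optimum. Then it has time at least $mn^{1-\eta}$.
\end{corollary}

\begin{proof}
On the hard instances above, the optimum is $\lambda_{\max}(A_0)$, and $\alpha/4=\beta$. So $X$ satisfies~\eqref{eq:near-optimal}. Each printed slack then determines the corresponding majority, and the lower bound applies unchanged.
\end{proof}

\end{document}
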